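\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\Is}{I^\star}
\newcommand{\Ks}{K^\star}
\newcommand{\Yb}{\overline{Y}}

\title{Sharp thresholds for recovering diagonal blocks without penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chromosome contact maps are commonly segmented into diagonal blocks. For a fixed signal, least squares does this consistently with no penalty. We determine how weak the signal can be before a penalty becomes necessary. The strength of a block is its mean divided by the standard error of its empirical mean. For a fixed number of blocks in an $n\times n$ Gaussian matrix, every penalty-free criterion breaks into fragments a block of strength below $\sqrt{2\log\log n}$, and an explicit one recovers all the blocks above this value. Unrestricted least squares needs a strength of order $\sqrt n$. When the number and the lengths of the blocks are arbitrary, the best threshold for additive homogeneous criteria is of exact order $n^{1/4}$, whereas $\sqrt{\log n}$ suffices with a penalty. The order $n^{1/4}$ is attained by changing one exponent in the least-squares criterion. The corresponding error bound is non-asymptotic and allows dependent entries with four moments. For this class of noise, it is minimax among all estimators.
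\end{abstract}

\maketitle

\section{Introduction}

In one-dimensional change-point detection, adding a boundary always improves the least-squares fit. The number of segments is therefore chosen with a penalty, which must be calibrated to the noise. This approach is well understood, from consistency \cite{LM} to optimal detection thresholds \cite{WYR,VFLR}.

The situation is different for Hi-C data, which record the interactions between $n$ ordered locations of a chromosome. Groups of adjacent, strongly interacting locations appear as blocks along the diagonal of the data matrix \cite{Dixon}. L\'evy-Leduc et al.\ \cite{HiCseg} fit one mean per block and a common baseline elsewhere. Splitting a true block then sends some of its entries to the baseline, which can worsen the fit. Brault et al.\ \cite{BDLML} used this to prove that least squares finds the number of blocks and their boundaries with no penalty term.

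In their theorem the means and the break fractions are fixed and the entries are independent. The search is also restricted to at most $K_{\max}$ blocks, all much longer than $\sqrt n(\log n)^{1/4}$. Their simulations show that too many blocks are selected when the noise is strong. They ask whether a penalty is needed in a non-asymptotic setting, and whether independence can be dropped. Later theoretical work has turned to other procedures or models, such as $\ell_1$-penalization \cite{BCL}, nonparametric tests \cite{BOSL} and network likelihoods \cite{WSUKB}. We know of no result that says what can be achieved without a penalty.

The goal of this paper is to obtain such a result. A failure of least squares would not settle the matter, since another unpenalized criterion might do better. We therefore optimize over criteria, and find that least squares is far from the best one. Let $z$ be the strength of the weakest block, defined in \eqref{eq:z}. Our main results are the following.
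\begin{itemize}
\item For a fixed number of blocks, recovery without a penalty has the sharp threshold $z=\sqrt{2\log\log n}$. The lower bound covers all penalty-free criteria, additive or not.
\item For arbitrary blocks, the threshold over additive homogeneous criteria is $z\asymp n^{1/4}$. In Gaussian noise a penalty lowers it to at most a multiple of $\sqrt{\log n}$. In this sense a penalty is needed.
\item The criterion attaining $n^{1/4}$ errs with probability $O(n/z^4)$ under a fourth moment condition that allows dependence. Under that condition no estimator does better.
\end{itemize}

Several ingredients have precedents. Dividing a block sum by a power of its length was proposed for Hi-C data, as a resolution parameter, by Filippova et al.\ \cite{Armatus}. Our requirements on criteria are related to the axioms for clustering quality functions in \cite{vLM}, where there is no noise model. The iterated logarithm comes from a matrix analogue of the variation theorems of Taylor \cite{Taylor} and of Lewko and Lewko \cite{LL}, and we follow their covering strategy. Inserting a missed segment into an optimal segmentation is a standard device in dimension one, see \cite{WYR,VFLR}.

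Section~\ref{sec:frame} describes the model and the criteria. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:disc}. Complete proofs are in Section~\ref{sec:proofs}.

\section{Statistical framework}\label{sec:frame}

\subsection{Modeling}
A \emph{segmentation} is a partition of $\{1,\dots,n\}$ into intervals, called blocks. For an interval $I$, let $D(I)=\{(i,j)\in I^2: i\le j\}$. This set has $a(|I|)$ elements, where $a(m)=m(m+1)/2$.

A \emph{configuration} consists of a segmentation $\pi^\star=\{\Is_1,\dots,\Is_{\Ks}\}$, numbered from left to right, and of nonzero means $\mu_1,\dots,\mu_{\Ks}$. We write $m_k=|\Is_k|$ and observe
\begin{equation}\label{eq:model}
Y_{i,j}=\mu_{i,j}+\eps_{i,j},\qquad 1\le i\le j\le n,
\end{equation}
where $\mu_{i,j}=\mu_k$ on $D(\Is_k)$ and $\mu_{i,j}=0$ elsewhere. An unknown baseline is treated in Remark~\ref{rem:base}. Each result uses one of the next two assumptions on the noise.
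\begin{itemize}
\item[(\textbf{A1})] The $\eps_{i,j}$ are i.i.d.\ $\mathcal N(0,\sigma^2)$.
\item[(\textbf{A2})] For every set $T$ of positions, $\E\big(\sum_{(i,j)\in T}\eps_{i,j}\big)^4\le3\sigma^4|T|^2$.
\end{itemize}
Assumption (A2) follows from (A1). It also holds for independent centered entries with $\E\eps_{i,j}^4\le\sigma^4$, and for any centered Gaussian noise whose covariance has operator norm at most $\sigma^2$. The geometry considered in \cite{BDLML} corresponds to:
\begin{itemize}
\item[(\textbf{A3})] $\Ks$ is fixed, and each $m_k/n$ has a positive limit.
\end{itemize}
The means may depend on $n$ throughout. The \emph{strengths} are
\begin{equation}\label{eq:z}
z_k=\frac{|\mu_k|\sqrt{a(m_k)}}{\sigma},\qquad z=\min_k z_k .
\end{equation}
We measure the error of a segmentation $\pi$ by
\[
L(\pi)=\max_k\ \min_{I\in\pi}\frac{|I\,\triangle\,\Is_k|}{m_k}.
\]
Thus $L(\pi)\le\delta$ means that every true block, however short, is found with relative error at most $\delta$. For $\delta\le1/4$, distinct true blocks are then matched with distinct blocks of $\pi$, and the unmatched blocks have total length at most $\delta n$. The Hausdorff distance between the two sets of boundaries, which is the loss used in \cite{BDLML}, is also at most $\delta n$.

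\subsection{Inference}
Let $S(I)$ and $W(I)$ be the sums of $Y_{i,j}$ and of $\eps_{i,j}$ over $D(I)$, and let $\Yb_I=S(I)/a(|I|)$. A \emph{criterion} is a real function $\Phi(\pi,(s_I)_{I\in\pi})$ of a segmentation and its block sums. It may depend on $n$ in any way. Its estimator $\pih$ is any maximizer of $\Phi(\pi,(S(I))_{I\in\pi})$ over all segmentations.

\begin{defi}\label{def}
A criterion is \emph{penalty-free} if it has the following two properties.
\begin{itemize}
\item[(P1)] In the absence of noise, $\pi^\star$ is the unique maximizer, for every configuration.
\item[(P2)] $\Phi$ does not decrease when one of the $s_I$ is multiplied by a factor larger than $1$.
\end{itemize}
It is \emph{additive homogeneous} if $\Phi=\sum_{I\in\pi}w(|I|)\,|s_I|^p$ for some $p>0$ and positive weights $w$.
\end{defi}

Property (P1) is what penalization destroys. Least squares with a positive cost per block misses blocks with small means, even without noise. A bound on the number or on the lengths of the blocks acts as an infinite penalty and violates (P1) too.

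The additive homogeneous criteria keep the practical advantages of unpenalized least squares. They are maximized by dynamic programming in $O(n^2)$ operations. Their output does not change when the data are rescaled, so they need no calibration to the noise level.

Least squares amounts to maximizing $\sum_I S(I)^2/a(|I|)$. We shall compare it with
\begin{equation}\label{eq:crit}
\Psi_\eta(\pi)=\sum_{I\in\pi}\Big(1-\eta\frac{|I|}{n}\Big)|S(I)|
\qquad\text{and}\qquad
\Phi_\gamma(\pi)=\sum_{I\in\pi}\frac{S(I)^2}{|I|^{1+\gamma}},
\end{equation}
where $0<\eta\le1/4$ and $0<\gamma\le1/2$. All three are additive homogeneous and penalty-free. For $\Psi_\eta$, (P1) is the noiseless case of \eqref{eq:basic} and \eqref{eq:d} below. For $\Phi_\gamma$, it is the noiseless case of Lemma~\ref{lem:det}.

\section{Theoretical results}\label{sec:results}

The letters $c$ and $C$ denote positive absolute constants, and $u_n=\sqrt{\log\log n}$. We begin with a fixed number of blocks.

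\begin{theo}\label{th:lil}
Assume (A1) and (A3).
\begin{enumerate}[(i)]
\item Suppose that $\limsup z_k/\sqrt{2\log\log n}<1$ for some $k$. Then, for every sequence of penalty-free criteria,
\[
\max_{I\in\pih}|I\cap\Is_k|=o_P(n).
\]
In particular $L(\pih)\ge1-o_P(1)$, and $|\pih|\to\infty$ in probability.
\item Suppose that $\liminf z/\sqrt{2\log\log n}>1$, and let $\pih$ maximize $\Psi_{\eta_n}$ with $\eta_n=u_n^{-1/2}/4$. Then
\[
L(\pih)=O_P\big(1/(\eta_n z)\big)=o_P(1).
\]
Moreover, with probability tending to $1$, exactly $\Ks$ blocks of $\pih$ are longer than $n\sqrt{\eta_n}$.
\end{enumerate}
\end{theo}

\begin{remark}
In terms of the means, the threshold is $|\mu_k|=2\sigma\sqrt{\log\log n}/m_k$. Unrestricted least squares already fails when all the means are $o(\sigma/\sqrt n)$, that is, when $\max_k z_k=o(\sqrt n)$. Indeed, uniformly in $I$,
\[
\frac{S(I)^2}{\sigma^2a(|I|)}\le2\sum_k z_k^2+O_P(\log n)=o_P(n).
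\]
On the other hand, for fixed $\delta>0$, cutting any interval of length at least $\delta n$ into singletons scores $\sum_{i\in I}Y_{i,i}^2\ge\sigma^2\delta n/2$ with probability tending to $1$.
\end{remark}

\begin{remark}\label{rem:Kmax}
The barrier in (i) is not information-theoretic. If $\Psi_{1/4}$ is maximized over segmentations with at most $K_{\max}$ blocks, for a fixed $K_{\max}\ge\Ks$, then $L(\pih)=O_P(1/z)$ and any diverging strength suffices. This is shown at the end of Section~\ref{sec:p1}.
\end{remark}

In (ii), short blocks are discarded before counting. This step does not involve $\sigma$, and it cannot be omitted.

\begin{prop}\label{prop:count}
Assume (A1), (A3) and $z_1=O(\sqrt n)$. For every sequence of penalty-free criteria,
$\limsup\P\big(|\pih|=\Ks,\ L(\pih)\le1/4\big)<1$.
\end{prop}

Both negative results rest on the following lemma. If $\mathcal P$ is a partition of an interval $I$ into at least two intervals, we call $S(I)-\sum_{P\in\mathcal P}S(P)$ a \emph{cut} of $I$.

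\begin{lemma}\label{lem:cut}
Suppose that $S(I)\neq0$ for every interval $I$, and let $\pih$ maximize a penalty-free criterion. Then every cut of a block $I\in\pih$ has the sign of $S(I)$.
\end{lemma}

\begin{proof}
Otherwise $\sum_{P\in\mathcal P}S(P)=tS(I)$ with $t\ge1$. Let $\pi'$ be obtained from $\pih$ by replacing $I$ with $\mathcal P$. Consider the noiseless matrix with segmentation $\pi'$ and means $(\Yb_P)_{P\in\pi'}$. Its block sums on $\pi'$ are the observed ones. So are its block sums on $\pih$, except that $S(I)$ becomes $tS(I)$. By (P1) and then (P2), $\pi'$ scores strictly more than $\pih$ on the observed data, a contradiction.
\end{proof}

\begin{proof}[Sketch of proof of Theorem~\ref{th:lil}]
The standard deviation of $W(I)$ is about $\sigma|I|/\sqrt2$, so each of the $\log n$ scales offers the same amount of noise per location. Choosing the best scale at each location collects $\sigma u_n$ per location, and no more (Lemma~\ref{lem:lil}). The signal per location is about $|\mu_k|m_k/2$. If it is below $\sigma u_n$, every long part of $\Is_k$ has cuts of both signs, and Lemma~\ref{lem:cut} applies. If it is above, $\sum_I|S(I)|$ prefers the whole block to its fragments. The slowly decreasing weight in $\Psi_{\eta_n}$ prevents merging without changing the constant.
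\end{proof}

We now drop (A3). The number of blocks can be anything from $1$ to $n$, and their lengths, signs and strengths need not be comparable.

\begin{theo}\label{th:quarter}
\leavevmode
\begin{enumerate}[(i)]
\item Assume (A2) and let $\pih$ maximize $\sum_{I\in\pi}S(I)^2/|I|^{3/2}$. For every $n$, every configuration and every $\delta\in(0,1]$,
\[
\P\big(L(\pih)>\delta\big)\le\frac{Cn}{(\delta z)^4}.
\]
\item Assume (A1) and let $\zeta_n=o(n^{1/4})$. For every sequence of additive homogeneous penalty-free criteria, there are configurations with $z\ge\zeta_n$ such that $\P(L(\pih)>1/4)\to1$.
\item Let $n\ge2$ and $\zeta\ge2$. For every estimator $\pih$, penalized or not, there are a configuration with $z\ge\zeta$ and an i.i.d.\ noise satisfying (A2) such that
\[
\P\big(L(\pih)>1/4\big)\ge c\min(1,n/\zeta^4).
\]
\end{enumerate}
\end{theo}

\begin{proof}[Sketch of proof of Theorem~\ref{th:quarter}]
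Consider the score $S(I)^2/|I|^{1+\gamma}$ with $\sigma=1$. A block of length about $n$ scores about $z^2n^{1-\gamma}$, and its singletons score about $n$. It therefore breaks up unless $z^2\gtrsim n^{\gamma}$. A long block can also gain about $n^{1-\gamma}$ by following the noise past its true end. In doing so it absorbs a neighboring singleton, unless $z^2\gtrsim n^{1-\gamma}$. The two constraints balance at $\gamma=1/2$, whereas least squares behaves like $\gamma=1$. Part (ii) shows that no choice of $p$ and $w$ escapes both failures.
\end{proof}

The last theorem shows that, in Gaussian noise, the polynomial price in (ii) disappears if a penalty is allowed or if the blocks have comparable lengths.

\begin{theo}\label{th:log}
Assume (A1), and let $n\ge8$ and $\delta\in(0,1]$. Then $\P(L(\pih)>\delta)\le4/n$ in each of the following cases.
\begin{enumerate}[(i)]
\item $\pih$ maximizes $\sum_{I\in\pi}S(I)^2/a(|I|)-400\,\delta^{-1}\sigma^2|\pi|\log n$, and $z\ge C\delta^{-1}\sqrt{\log n}$.
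\item $\pih$ maximizes $\Phi_\gamma$ with $\gamma=1/\log n$, and $z\ge C\delta^{-1}\sqrt{\rho}\,(\log n)^{3/2}$, where $\rho=\max_k m_k/\min_k m_k$.
\end{enumerate}
\end{theo}

\begin{remark}\label{rem:base}
Suppose that the baseline is unknown and that $m_k\le c_0n$ for a known $c_0<1$. Following \cite{HiCseg,BDLML}, subtract from the data their average over the corner $\{j-i\ge c_0n\}$, which has order $n^2$ positions for large $n$. The new noise $\eps_{i,j}-\bar\eps$ satisfies (A2) with $\sigma$ multiplied by a constant depending on $c_0$, so Theorem~\ref{th:quarter}(i) still applies. Theorem~\ref{th:lil}(ii) is unchanged, because the right-hand side of \eqref{eq:basic} increases by at most $2a(n)|\bar\eps|=O_P(\sigma n)$.
\end{remark}

\begin{remark}
Theorem~\ref{th:quarter}(i) covers sample covariance matrices. Let $\widehat\Sigma$ be the empirical second moment matrix of $N$ independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=\mathrm{Id}+(\mu_{i,j})$, and let $Y=\widehat\Sigma-\mathrm{Id}$. The sum of the noise over $T$ is a centered Gaussian quadratic form. Its variance is at most $2\|\Sigma\|_{\rm op}^2|T|/N$, and its fourth moment is at most $15$ times its squared variance. Hence (A2) holds with $\sigma=3\|\Sigma\|_{\rm op}/\sqrt N$. We do not claim optimality for this particular noise.
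\end{remark}

\section{Discussion}\label{sec:disc}

Whether a penalty is needed depends on the blocks and on the noise. With a few long blocks, doing without one costs only $\sqrt{2\log\log n}$. With many blocks of comparable lengths, it costs at most a power of $\log n$. When very short blocks lie next to very long ones, additive homogeneous criteria pay $n^{1/4}$, and a penalty brings a polynomial gain in Gaussian noise. If only (A2) is known, a penalty gains at most a constant factor in the worst case.

These statements have limits. The lower bounds for criteria concern scores that see the data through the block sums. Theorem~\ref{th:quarter}(ii) says nothing about non-additive criteria, or about criteria that use an estimate of $\sigma$. The constants in Theorems~\ref{th:quarter} and~\ref{th:log} are not optimized, and we report no numerical experiments. Finally, we do not know whether the exponent $3/2$ in Theorem~\ref{th:log}(ii) is the best possible.

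\section{Proofs}\label{sec:proofs}

By rescaling we take $\sigma=1$. The probabilistic Lemmas~\ref{lem:max}, \ref{lem:lil} and~\ref{lem:dev} are proved in Section~\ref{sec:dev}. Under (A1) we also use a union bound: for any fixed family of at most $2n^3$ sets $T$, with probability at least $1-4/n$,
\begin{equation}\label{eq:union}
\Big(\sum_{(i,j)\in T}\eps_{i,j}\Big)^2\le8|T|\log n\qquad\text{for all $T$ in the family.}
\end{equation}

\subsection{Proof of Theorem~\ref{th:lil}}\label{sec:p1}
By Lemma~\ref{lem:max}, $\max_I|W(I)|=O_P(n)$.

\subsubsection*{Part (i)}
Choose $\alpha\in(0,1/2)$ such that $|\mu_k|m_k/2\le z_k/\sqrt2\le(1-2\alpha)u_n$ for large $n$. Fix $\delta>0$. Divide $\Is_k$ into a fixed number of cells of nearly equal lengths, each at most $\alpha\delta n/4$. By Lemma~\ref{lem:lil}(ii), with probability tending to $1$, every cell $H$ has partitions $\mathcal P^+_H$ and $\mathcal P^-_H$ into intervals such that
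\[
\pm\sum_{P\in\mathcal P_H^\pm}W(P)\ge(1-\alpha)u_n|H|.
\]

Let $I$ be any interval with $y=|I\cap\Is_k|\ge\delta n$. The cells contained in $I$ have total length at least $(1-\alpha/2)y$. Partition these cells according to $\mathcal P^+_H$, and complete this to a partition of $I$ with at most two more intervals. Two points in different parts can belong to the same true block only if that block is $\Is_k$. So the means contribute at most $|\mu_k|y^2/2\le(1-2\alpha)u_ny$ in absolute value to the cut. The cut is thus at most
\[
(1-2\alpha)u_ny-(1-\alpha)(1-\alpha/2)u_ny+3\max_J|W(J)|\le-\frac{\alpha\delta}{2}nu_n+O_P(n).
\]
In the same way, the $\mathcal P_H^-$ give a cut that is at least $\alpha\delta nu_n/2-O_P(n)$. These bounds are uniform in $I$. With probability tending to $1$, every such $I$ has cuts of both signs, and by Lemma~\ref{lem:cut} none belongs to $\pih$.

\subsubsection*{Part (ii)}
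Write $w(m)=1-\eta m/n$, $f(m)=(m+1)w(m)$ and $y_{I,k}=|I\cap\Is_k|$. We have
\[
|S(I)|\le\sum_k|\mu_k|a(y_{I,k})+|W(I)|,\qquad |S(\Is_k)|\ge|\mu_k|a(m_k)-|W(\Is_k)|.
\]
Since $w(m_k)a(m_k)=\frac12\sum_{I\in\pih}y_{I,k}f(m_k)$, the inequality $\Psi_\eta(\pih)\ge\Psi_\eta(\pi^\star)$ gives
\begin{equation}\label{eq:basic}
B_n:=\frac12\sum_{I\in\pih}\sum_k|\mu_k|\,y_{I,k}\,d_{I,k}\le\sum_{I\in\pih}|W(I)|+\sum_k|W(\Is_k)|,
\end{equation}
where $d_{I,k}=f(m_k)-w(|I|)(y_{I,k}+1)$. For $m<n$, $f(m+1)-f(m)=1-2\eta(m+1)/n\ge1/2$. Hence, with $y=y_{I,k}$,
\begin{equation}\label{eq:d}
d_{I,k}\ge\frac{m_k-y}{2}+\frac{\eta y(|I|-y)}{n}\ge\frac{\eta m_k}{2n}\,|I\,\triangle\,\Is_k|.
\end{equation}
The last step holds term by term if $y\ge m_k/2$. Otherwise the first term alone exceeds $m_k/4$, which is enough. By (A3) and \eqref{eq:d}, the bound $B_n=O_P(n)$ implies $L(\pih)=O_P(1/(\eta z))$.

To prove this bound, choose $\alpha\in(0,1)$ such that $|\mu_k|(m_k+1)/2\ge z_k/\sqrt2\ge(1+3\alpha)u_n$ for all $k$ and large $n$. If $|I|\le\tau n$, then $d_{I,k}\ge(1-\eta_n)(m_k+1)-\tau n-1$. Since $\eta_n\to0$, we can fix $\tau>0$ so that $|\mu_k|d_{I,k}/2\ge(1+2\alpha)u_n$ for all such $I$, all $k$ and large $n$. Therefore
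\[
(1+2\alpha)u_n\sum_{I\in\pih,\ |I|\le\tau n}|I|\le B_n .
\]
At most $1/\tau$ blocks are longer than $\tau n$. By \eqref{eq:basic} and Lemma~\ref{lem:lil}(i),
\[
B_n\le\frac{1+\alpha}{1+2\alpha}B_n+O_P(n),
\]
so $B_n=O_P(n)$. Finally, $L(\pih)=O_P(\eta_n)=o_P(\sqrt{\eta_n})$. With probability tending to $1$, the $\Ks$ matched blocks are thus longer than $n\sqrt{\eta_n}$ and the others are shorter. \qed

In the setting of Remark~\ref{rem:Kmax}, the right-hand side of \eqref{eq:basic} has boundedly many terms. Hence $B_n=O_P(n)$ with no condition on $z$.

\subsection{Proof of Proposition~\ref{prop:count}}
On the event in question every block of $\pih$ is matched, so the first one is $[1,v]$ with $3m_1/4\le v\le n$. Let $X_i(v)=\sum_{j=3}^v\eps_{i,j}$. Up to deterministic terms of order $|\mu_1|m_1=O(\sqrt n)$, the cuts of $[1,v]$ after its first and after its second point are $\eps_{1,2}+X_1(v)$ and $X_1(v)+X_2(v)$. Let $b\ge1$ be such that these terms are at most $b\sqrt n$ in absolute value. Consider the event
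\[
|\eps_{1,2}|\le1,\qquad 2b\le\frac{X_1(v)}{\sqrt n}\le3b,\qquad\frac{X_2(v)}{\sqrt n}\le-5b\qquad\text{for all } v\in[3m_1/4,n].
\]
By independence and Donsker's theorem, its probability stays bounded away from $0$. On this event the two cuts have opposite signs, which contradicts Lemma~\ref{lem:cut}. \qed

\subsection{A deterministic recovery lemma}\label{sec:det}
Let $h(m)=m^{1+\gamma}$ and $F(I)=S(I)^2/h(|I|)$. Consider an interval $I$ of length $M$ that meets $r=r(I)\ge2$ true blocks. Its \emph{pieces} $P_1,\dots,P_r$ are its intersections with them, and have lengths $y_1,\dots,y_r$. The cut
\[
N=N(I)=S(I)-\sum_jS(P_j)
\]
is the sum of the noise over the baseline positions of $D(I)$. Put
\[
b=\frac{S(I)}{h(M)},\quad b_j=\frac{S(P_j)}{h(y_j)},\quad\Delta_j=y_j(M^\gamma-y_j^\gamma),\quad\Delta=\sum_j\Delta_j=h(M)-\sum_jh(y_j).
\]
Expanding $F(I)=2bS(I)-b^2h(M)$ gives
\begin{equation}\label{eq:id}
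F(I)=\sum_jF(P_j)+2bN-Q,\qquad Q=\Delta b^2+\sum_jh(y_j)(b-b_j)^2 .
\end{equation}
Minimizing over $b$ shows that $\Delta_jb^2+h(y_j)(b-b_j)^2\ge\big(1-(y_j/M)^\gamma\big)F(P_j)$. Set
\[
\kappa(s)=\frac{1+s^\gamma}{2},\qquad R(I)=2bN-\frac Q2 .
\]
Then $\kappa(s)\le1-\gamma(1-s)/2$ on $[0,1]$, and
\begin{equation}\label{eq:split}
F(I)\le\sum_j\kappa(y_j/M)F(P_j)+R(I),\qquad R(I)\le\frac{2N^2}{\Delta}.
\end{equation}
The noiseless score of $\Is_k$ is
\begin{equation}\label{eq:Fstar}
F_k^\star=\mu_k^2a(m_k)^2/h(m_k)\ge z^2m_k^{1-\gamma}/2 .
\end{equation}
Let $F^\star=\min_kF_k^\star$. Let $V_k$ be the maximum of $\sum_{P\in\mathcal P}W(P)^2/h(|P|)$ over all partitions $\mathcal P$ of $\Is_k$ into one or more intervals.

\begin{lemma}\label{lem:det}
Let $0<\gamma\le1/2$, $0<\delta\le1$ and $t=\gamma\delta/80$. Suppose that $V_k\le t^2F_k^\star$ for all $k$, and that $R(I)\le t\,r(I)F^\star$ whenever $r(I)\ge2$. Then every maximizer $\pih$ of $\Phi_\gamma$ satisfies $L(\pih)\le\delta$.
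\end{lemma}

\begin{proof}
The first assumption gives $F(\Is_k)\ge(1-t)^2F_k^\star\ge F^\star/2$ for all $k$. Suppose that a true block $J=\Is_k$, of length $m$, satisfies $|I\triangle J|>\delta m$ for all $I\in\pih$.

At most two blocks $I\in\pih$ meet $J$ without being contained in it. For such a block, set aside the first piece, the last piece, the piece $I\cap J$, and the piece longer than $|I|/2$ if there is one. Each other piece is a whole true block with $y_j\le M/2$, so
\[
\big(1-\kappa(y_j/M)\big)F(P_j)\ge\gamma F^\star/8\ge tF^\star .
\]
At most four pieces were set aside. Writing $y_I=|I\cap J|$ and $\kappa_I=\kappa(y_I/|I|)$, we deduce from \eqref{eq:split} that
\[
F(I)\le\kappa_IF(I\cap J)+\sum_{j:\,P_j\not\subset J}F(P_j)+4tF^\star .
\]
Replace the blocks of $\pih$ that meet $J$ by $J$ and by the pieces $P_j\not\subset J$. This cannot increase the criterion. Since $\kappa_I=1$ when $I\subset J$,
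\begin{equation}\label{eq:insert}
F(J)\le\sum_{I\in\pih:\ y_I>0}\kappa_IF(I\cap J)+8tF^\star .
\end{equation}

The function $g(y)=a(y)^2/h(y)$ is such that $g(y)/y^{3/2}$ is nondecreasing on $[1,\infty)$. As $\sum_Iy_I=m$,
\begin{equation}\label{eq:signal}
\mu_k^2\sum_I\kappa_Ig(y_I)\le F_k^\star\max_I\kappa_I\sqrt{y_I/m}\le(1-\gamma\delta/6)F_k^\star .
\end{equation}
For the last step, there are two cases. If $m-y_I>\delta m/2$, then $\sqrt{y_I/m}\le1-\delta/4$. Otherwise $|I|-y_I>\delta m/2$, so $y_I/|I|\le1-\delta/3$ and $\kappa_I\le1-\gamma\delta/6$.

Minkowski's inequality, \eqref{eq:insert} and \eqref{eq:signal} now give
\[
(1-t)^2\le\big(\sqrt{1-\gamma\delta/6}+t\big)^2+8t .
\]
Hence $\gamma\delta/6\le12t$, which contradicts the choice of $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:quarter}}

\subsubsection*{Part (i)}
Take $\gamma=1/2$ and $x=t^2z^2/2$. By \eqref{eq:Fstar}, the assumptions of Lemma~\ref{lem:det} hold outside the two events of Lemma~\ref{lem:dev}. These have probability at most $Cn/x^2$, which is the announced bound.

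\subsubsection*{Part (ii)}
Normalize $w(1)=1$, and let $\phi(I)=w(|I|)|S(I)|^p$. We first record some consequences of (P1). Take a noiseless block $[1,m]$ followed by a singleton whose mean tends to $0$. Comparing them with their union gives $w(m+1)\le w(m)$. Comparing a noiseless block $[1,m+1]$ with its split into $[1,m]$ and $\{m+1\}$ gives
\begin{equation}\label{eq:incr}
w(m+1)a(m+1)^p>w(m)a(m)^p+1 .
\end{equation}
For $m=1$ this yields $3^p>2$, so $p>1/2$. Define
\[
q(m)=a(m)\big(w(m)/m\big)^{1/p},\qquad\Gamma=\max_{m<n}\frac{q(m)}{\sqrt m},
\]
and let $M<n$ attain the maximum. For $|I|=m<n$,
\begin{equation}\label{eq:q}
\phi(I)=m\big(q(m)|\Yb_I|\big)^p,\qquad q(m)\le\min(\Gamma\sqrt m,\,m^2).
\end{equation}

Let $\zeta=n^{1/4}/10$. We claim that there is an absolute $c_1>0$ with the following property. For $n$ larger than an absolute constant, some configuration has $z\ge\zeta$, ends with a singleton, and with probability at least $c_1$ admits no maximizer with $L\le1/4$. Note that $L(\pih)\le1/4$ forces every true singleton to be a block of $\pih$. All estimates below are uniform over the criterion.

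\smallskip
\emph{Case 1: $\Gamma\le n^{1/4}$ or $M\le\sqrt n$.}
Put $\ell=1$ in the first situation and $\ell=M$ otherwise. In both, $\ell\le\sqrt n$ and $q(\ell)/\sqrt{a(\ell)}\ge\Gamma n^{-1/4}$. Take the blocks $[1,n-1]$ and $\{n\}$, each of strength $\zeta$. If $L(\pih)\le1/4$, then $\pih$ has a block $I\subset[1,n-1]$ of length $m\ge n/2$. By \eqref{eq:union}, with probability tending to $1$, all such intervals satisfy $\sqrt m\,|\Yb_I|\le2\zeta/\sqrt n$. Then \eqref{eq:q} gives
\[
\phi(I)\le m\big(\Gamma n^{-1/4}/5\big)^p .
\]

Tile $[1,n-1]$, up to a remainder, by cells $P$ of length $\ell$. The variables $Z_P=\sqrt{a(\ell)}\,\Yb_P$ are i.i.d.\ Gaussian with variance $1$ and mean $o(1)$, so $\E|Z_P|^{1/2}>0.8$ for large $n$. There are at least $\sqrt n-2$ cells. By Kolmogorov's maximal inequality, with probability tending to $1$,
\[
\frac\ell m\sum_{P\subset I}|Z_P|^{1/2}\ge\frac12
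\]
for all $I$ as above. Since $2p>1$, Jensen's inequality gives
\[
\sum_{P\subset I}\phi(P)\ge\sum_{P\subset I}\ell\big(\Gamma n^{-1/4}|Z_P|\big)^p\ge m\big(\Gamma n^{-1/4}/4\big)^p>\phi(I).
\]
Splitting $I$ along the cells thus increases the criterion, which proves the claim in this case.

\smallskip
\emph{Case 2: $\Gamma>n^{1/4}$ and $M>\sqrt n$.}
Let $\Lambda=64$. Take the block $H=[1,M]$ with mean $\Lambda/\sqrt M$, followed by singletons with mean $\zeta$. The strength of $H$ is at least $\Lambda\sqrt{M/2}\ge\zeta$.

If $P\subset H$ has length $m=M-d\ge M/2$, then $\Yb_P-\Yb_H$ is centered Gaussian with variance $1/a(m)-1/a(M)\le16d/M^3$. There are $d+1$ such intervals for each $d$. So, outside an event of probability at most $\sum_{d\ge1}2(d+1)e^{-8d}<1/4$,
\begin{equation}\label{eq:near}
|\Yb_P-\Yb_H|\le\tfrac14\Lambda dM^{-3/2}\qquad\text{for all these }P.
\end{equation}
Let $\mathcal E$ be the event that \eqref{eq:near} holds and that \eqref{eq:union} holds for the sets $D(P)$, $P\subset H$. It depends only on the entries in $D(H)$, and $\P(\mathcal E)\ge1/2$.

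On $\mathcal E$ we have $\sqrt M\,\Yb_H=\Lambda+o(1)$. For $m\ge M/2$, \eqref{eq:near} gives
\[
|\Yb_P|\le\Big(1+\frac d{2M}\Big)\Yb_H\le\sqrt{M/m}\ \Yb_H .
\]
For $m<M/2$, we use $q(m)/m\le\min(\Gamma/\sqrt m,m)\le\Gamma^{2/3}$ and obtain
\[
q(m)|\Yb_P|\le\Gamma\Lambda/\sqrt2+4\Gamma^{2/3}\sqrt{\log n}=\Gamma\big(\Lambda/\sqrt2+o(1)\big).
\]
In both ranges $q(m)|\Yb_P|\le q(M)\Yb_H$, that is, $\phi(P)\le m\phi(H)/M$. Hence no partition of $H$ scores more than $\phi(H)$.

Next consider the event
\[
\sum_{i\le M}Y_{i,M+1}\ge4\Lambda\sqrt M,\qquad0\le Y_{M+1,M+1}\le2\zeta .
\]
It is independent of $\mathcal E$, and its probability is bounded below by an absolute constant. Let $H'=[1,M+1]$. On both events the last column of $D(H')$ sums to at least $3(M+1)\Yb_H$, so $\Yb_{H'}\ge\Yb_H(M+6)/(M+2)$. By \eqref{eq:incr} and $p>1/2$,
\[
\phi(H')\ge\Big(\frac{M+6}{M+2}\Big)^{1/2}\phi(H)\ge\phi(H)+\frac{\phi(H)}{M}\ge\phi(H)+\Gamma^p>\phi(H)+\phi(\{M+1\}).
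\]
No maximizer can therefore contain the block $\{M+1\}$, and the claim is proved.

\smallskip
\emph{Conclusion.}
Choose integers $\nu\to\infty$ so slowly that $n'=\lfloor n/\nu\rfloor\to\infty$ and $(n')^{1/4}/10\ge\zeta_n$. Concatenate $\nu$ copies of the configuration given by the claim at size $n'$, and complete them with singletons of strength $(n')^{1/4}/10$. Suppose that $L(\pih)\le1/4$. Then the final singleton of each copy is a block of $\pih$. By additivity, $\pih$ restricts on each copy to a maximizer with $L\le1/4$. The copies are independent, so this has probability at most $(1-c_1)^\nu\to0$.

\subsubsection*{Part (iii)}
Let $\theta=\zeta^{-4}$. Let the noise equal $\zeta$ and $-\zeta$ with probability $\theta/2$ each, and $0$ otherwise. Its fourth moment is $1$, so (A2) holds. For each $i\le\lfloor n/2\rfloor$, toss a fair coin to decide whether $\{2i-1,2i\}$ is one block or two singletons. Add the singleton $\{n\}$ if $n$ is odd, and give all blocks the mean $\zeta$.

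Only $Y_{2i-1,2i}$ depends on the $i$th coin. Its two possible laws have common mass $\theta$, so the Bayes error for this coin is $\theta/2$. Here $L(\pih)\le1/4$ forces $\pih=\pi^\star$. By independence, the average probability of error is at least $1-(1-\theta/2)^{\lfloor n/2\rfloor}\ge c\min(1,n\theta)$. \qed

\subsection{Proof of Theorem~\ref{th:log}}
Let $x=8\log n$.

\subsubsection*{Part (i)}
Here $F(I)=S(I)^2/a(|I|)$, and the cost per block is $\lambda=50x/\delta$. We work on the event \eqref{eq:union} for two kinds of sets: the sets $D(I)$, and the sets removed from $D(I)$ when $I$ is split at the ends of one true block. Suppose that $J=\Is_k$ is missed, as in Lemma~\ref{lem:det}, and let $\nu$ blocks of $\pih$ meet $J$.

Let $I$ be one of them that is not contained in $J$, and split it at the ends of $J$ only. Identity \eqref{eq:id} holds for these two or three parts, with $h=a$ and $\Delta=a(|I|)-\sum_ja(y_j)$. Moreover $N^2\le x\Delta$, so $2bN-Q/2\le2x$. Since $\Delta\ge y_I(|I|-y_I)$ and $a(y_I)\le y_I^2$,
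\[
Q\ge\frac{\Delta}{\Delta+a(y_I)}F(I\cap J)\ge\Big(1-\frac{y_I}{|I|}\Big)F(I\cap J).
\]
Define $\kappa_I$ as before, with $\gamma=1$. Inserting $J$ replaces $\nu$ blocks by at most three, so
\[
F(J)\le\sum_I\kappa_IF(I\cap J)+4x+(3-\nu)\lambda .
\]
The function $a(y)/y^{3/2}$ is nondecreasing on $[1,\infty)$. Hence \eqref{eq:signal} holds with $g=a$, $\gamma=1$ and $F_k^\star=z_k^2$. By Minkowski's inequality,
\[
(z_k-\sqrt x)^2\le\big(z_k\sqrt{1-\delta/6}+\sqrt{\nu x}\big)^2+4x+(3-\nu)\lambda .
\]
Expand, and use $4z_k\sqrt{\nu x}\le\delta z_k^2/12+48\nu x/\delta$. The terms in $\nu$ are absorbed by $-\nu\lambda$, and we get $\delta z_k^2/12\le3x+3\lambda$. This is false when $C$ is large enough.

\subsubsection*{Part (ii)}
We use the notation of Section~\ref{sec:det}, and \eqref{eq:union} for the sums $W(I)$ and $N(I)$. Then $V_k\le xm_k$. The sum $N(I)$ has $(M^2-\sum_jy_j^2)/2$ terms, while
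\[
\Delta\ge\gamma\sum_jy_j\Big(1-\frac{y_j}{M}\Big)=\frac\gamma M\Big(M^2-\sum_jy_j^2\Big).
\]
By \eqref{eq:split}, $R(I)\le xM/\gamma\le x\,r(I)\max_km_k/\gamma$. Since $n^\gamma=e$, \eqref{eq:Fstar} gives $F_k^\star\ge z^2m_k/(2e)$. Both assumptions of Lemma~\ref{lem:det} therefore hold when $z^2\ge C\rho x/(\gamma\delta)^2$. \qed

\subsection{Deviation inequalities}\label{sec:dev}
We use the following special case of a theorem of M\'oricz \cite{Moricz}. Let $(X_{i,j})$ be a finite array of random variables and $\omega$ a finite nonnegative measure on its index set. If $\E(\sum_{\mathcal R}X_{i,j})^4\le\omega(\mathcal R)^2$ for every rectangle $\mathcal R$, then
\[
\E\max_{\mathcal R'\subset\mathcal R}\Big(\sum_{\mathcal R'}X_{i,j}\Big)^4\le C\omega(\mathcal R)^2,
\]
the maximum being over subrectangles. The theorem is stated for subrectangles sharing a corner with $\mathcal R$, and the general case follows by inclusion--exclusion. Take $X_{i,j}=\eps_{i,j}$ on a set $T$ of positions and $0$ elsewhere, with $\omega(\mathcal R)=\sqrt3\,|\mathcal R\cap T|$. This gives the next lemma.

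\begin{lemma}\label{lem:max}
Assume (A2). For every set $T$ of positions and every interval $H$,
\[
\E\max_{I\subset H}\Big(\sum_{(i,j)\in D(I)\cap T}\eps_{i,j}\Big)^4\le C|D(H)\cap T|^2 .
\]
In particular, $\E\max_{I\subset H}W(I)^4\le C|H|^4$.
\end{lemma}

\begin{lemma}\label{lem:lil}
Assume (A1) and fix $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item $\max_\pi\sum_{I\in\pi}\big(|W(I)|-(1+\alpha)u_n|I|\big)_+=O_P(n)$.
\item Let $H$ be a deterministic interval with $\liminf|H|/n>0$. With probability tending to $1$, it has a partition $\mathcal P$ into intervals such that $\sum_{P\in\mathcal P}W(P)\ge(1-\alpha)u_n|H|$. The same holds for $-W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\beta\in(1,2)$ with $\beta^3<(1+\alpha)^2$. Group the intervals into classes indexed by $(j,l)$, where the length lies in $[\beta^j,\beta^{j+1})$ and the left end in $[l\beta^j,(l+1)\beta^j)$. Two intervals of the same class intersect, so a segmentation uses each class at most once. Let $X_{j,l}$ be the maximum of $|W(I)|$ over a class. The quantity to be bounded is at most
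\[
\sum_{j,l}\big(X_{j,l}-(1+\alpha)u_n\beta^j\big)_+ .
\]
There are $O(\log n)$ values of $j$, each with at most $2n/\beta^j$ nonempty classes. By Lemma~\ref{lem:max}, $\E X_{j,l}\le C\beta^j$.

For $j$ larger than some $j_0(\beta)$, the variances within a class are at most $v=\beta^{2j+3}/2$. Gaussian concentration \cite[Theorem 5.8]{BLM} states that $\P(X_{j,l}\ge\E X_{j,l}+s)\le e^{-s^2/(2v)}$ for $s>0$. Integrating, for large $n$,
\[
\E\big(X_{j,l}-(1+\alpha)u_n\beta^j\big)_+\le C\beta^j\exp\Big(-\frac{((1+\alpha)u_n-C)^2}{\beta^3}\Big)=\beta^j\,o(1/\log n).
\]
These classes contribute $o(n)$ in expectation. Those with $j\le j_0$ contribute $O(n)$.

(ii) Fix an integer $b$ with $\chi:=(1-\alpha/2)^2/(1-1/b)<1$, and let $J=\lfloor\log_b\sqrt n\rfloor$. Tile $H$, except for fewer than $\sqrt n$ points, by intervals of length $b^J$. Divide each of them repeatedly into $b$ equal children. Call \emph{nodes} the resulting intervals of length at least $b$, and for a node $I$ set
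\[
X(I)=W(I)-\sum_{I'\text{ child of }I}W(I').
\]
These variables involve disjoint sets of entries. They are independent Gaussian, with variances $(1-1/b)|I|^2/2$.

Call $I$ good if $X(I)\ge(1-\alpha/2)u_n|I|$. All nodes are good with the same probability $\theta=(\log n)^{-\chi+o(1)}$. A tiled point lies in no good node with probability $(1-\theta)^J\to0$. The maximal good nodes thus cover $|H|-o_P(n)$ points.

Let $\mathcal P$ consist of these nodes and of the remaining singletons. Then $\sum_{P\in\mathcal P}W(P)$ is the sum of $X(I)$ over the maximal good nodes, plus a remainder. The remainder is the sum of $X$ over their strict descendants and of the $\eps_{i,i}$, $i\in H$. The event that a given family is the family of maximal good nodes does not depend on these variables. Conditionally on this family, the remainder is therefore centered, with variance at most $n^{3/2}$. Hence
\[
\sum_{P\in\mathcal P}W(P)\ge(1-\alpha/2)u_n\big(|H|-o_P(n)\big)-o_P(n).
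\]
This proves the claim for $W$, and the claim for $-W$ follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:dev}
Assume (A2), and define $V_k$ and $R(I)$ with $\gamma=1/2$. For every $x>0$,
\[
\P\big(\exists k:\ V_k>x\sqrt{m_k}\big)\le\frac{Cn}{x^2},\qquad
\P\big(\exists I:\ r(I)\ge2,\ R(I)>x\,r(I)\big)\le\frac{Cn}{x^2}.
\]
\end{lemma}

\begin{proof}
Throughout, $A$ and $B$ range over $1,2,4,\dots$

\emph{First bound.} For $A\le m_k$, cover $\Is_k$ by at most $Cm_k/A$ windows of length at most $3A$, so that every subinterval with length in $[A,2A)$ lies in one of them. A window contains at most three disjoint such subintervals. By Lemma~\ref{lem:max} and the triangle inequality in $L^2$,
\[
(\E V_k^2)^{1/2}\le C\sum_{A\le m_k}\frac{m_k}{A}\cdot\frac{A^2}{A^{3/2}}\le Cm_k .
\]
Thus $\P(V_k>x\sqrt{m_k})\le Cm_k/x^2$, and we sum over $k$.

\emph{Second bound.} Let $P=I\cap\Is_k$ be a longest piece of $I$. Write $y=|P|$, $M=|I|$ and $y'=M-y\ge1$. Then
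\begin{equation}\label{eq:Delta}
r(I)\ge M/y,\qquad\Delta\ge M(\sqrt M-\sqrt y)\ge y'\sqrt M/2 .
\end{equation}
The piece $P$ is an initial or a final segment of $\Is_k$. By symmetry we only treat final segments. Group the intervals according to $(k,A,B)$, where $A\le y<2A$ and $B\le y'<2B$.

All intervals of a group lie in one interval $H$, made of the last $\min(2A,m_k)$ points of $\Is_k$ and at most $2B$ more points on each side. At most $4B$ points of $H$ lie outside $\Is_k$, so $D(H)$ has at most $CB(A+B)$ baseline positions. Let $N_B$ be the maximum of $|N(I)|$ over the group. Let $W_A$ be the maximum of $|W(P)|$ over the final segments of $\Is_k$ shorter than $2A$. By Lemma~\ref{lem:max},
\begin{equation}\label{eq:mom}
\E N_B^4\le CB^2(A+B)^2,\qquad\E W_A^4\le CA^4 .
\end{equation}
We show that, for fixed $k$ and $A$, all values of $B$ together contribute a probability at most $CA/x^2$. Summing over $A\le m_k$ and then over $k$ completes the proof.

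\smallskip
\emph{Case $B\ge A$.} By \eqref{eq:split} and \eqref{eq:Delta}, $R(I)\le4N_B^2/B^{3/2}$ and $r(I)\ge B/(2A)$. By \eqref{eq:mom} and Markov's inequality, the group contributes at most $CA^2/(Bx^2)$. The sum over $B\ge A$ is at most $CA/x^2$.

\smallskip
\emph{Case $B<A$.} Here $y'\le y$. Let $h=y^{3/2}$ and $\Delta_0=y'\sqrt y/4$, so that $\Delta_0\le\min(\Delta,h/4)$. Put $\beta=\mu_ka(y)/h$ and $\xi=b-\beta$. Using $(s+s')^2\ge s^2/2-s'^2$ twice,
\[
Q\ge\Delta_0(\beta+\xi)^2+h\Big(\xi-\frac{W(P)}{h}\Big)^2\ge\frac{\Delta_0\beta^2}{2}+\frac{h\xi^2}{4}-\frac{W(P)^2}{h}.
\]
Since $2\xi N-h\xi^2/8\le8N^2/h$, it follows that
\[
R(I)\le\Big(2\beta N-\frac{\Delta_0\beta^2}{4}\Big)+\frac{8N^2+W(P)^2}{h}.
\]
Let $\beta_0=|\mu_k|\sqrt A$ and $v_B=\beta_0^2B\sqrt A$. Then $\beta_0/2\le|\beta|\le2\beta_0$ and $\Delta_0\beta^2/4\ge v_B/64$. As $r(I)\ge2$, the inequality $R(I)>x\,r(I)$ implies
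\[
4\beta_0N_B>x+\frac{v_B}{64}\qquad\text{or}\qquad8\max_{B<A}N_B^2+W_A^2>xA^{3/2}.
\]
The second event does not depend on $B$. By \eqref{eq:mom}, its probability is at most $CA/x^2$. The first has probability at most
\[
\frac{C\beta_0^4A^2B^2}{(x+v_B)^4}=\frac{CAv_B^2}{(x+v_B)^4}.
\]
The $v_B$ form a geometric sequence of ratio $2$. Splitting the sum at $v_B=x$ gives $\sum_Bv_B^2/(x+v_B)^4\le C/x^2$, as required.
\end{proof}

\end{document}
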